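# Kernel Asymmetry and the Oracle Complexity of Relatively Strongly Convex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a scalar function be $L$-smooth and $\mu$-strongly convex relative to a kernel, and let $\kappa=L/\mu$. The Bregman gradient method then reduces the Bregman distance to the solution set by a factor $\varepsilon$ in $O(\kappa\log\frac1\varepsilon)$ steps, whatever the kernel. We show that this guarantee has no counterpart in vector optimization. For every ordering cone of dimension at least two and every $\kappa\ge4000$, no method has a complexity bound that is independent of the kernel and the dimension. This holds even for randomized methods that know the kernel and see all derivatives of the objective. The missing parameter is the symmetry coefficient of the kernel. For unconstrained problems whose kernels have symmetry coefficient at least $\alpha$, the dimension-free complexity is $\Theta(\kappa\log\frac1{\alpha\varepsilon})$, provided that $\kappa\ge4000$, $\varepsilon\le1/3$ and $1/\alpha$ exceeds a fixed power of $\kappa\log\frac1\varepsilon$. The constants depend only on the cone. The interior Bregman gradient method of Chen, Tang and Yang attains this complexity.

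**Keywords:** Vector optimization · Bregman distance · Relative strong convexity · Symmetry coefficient · Lower complexity bound

**Mathematics Subject Classification:** 90C29 · 90C25 · 90C60 · 65K05

## 1 Introduction

Fix a closed convex cone $C\subset\mathbb R^m$ that is pointed and has interior points. Write $y\preceq_C y'$ when $y'-y\in C$, and $y\prec_C y'$ when $y'-y\in\operatorname{int}C$. We study the oracle complexity of

$$\min_{x\in\mathbb R^n}F(x),\tag{VOP}$$

where $F:\mathbb R^n\to\mathbb R^m$ is differentiable. Let $X^*$ be the set of weakly efficient solutions.

Descent methods for (VOP) go back to [2, 3], and their Euclidean rates match those for a single objective [4, 5]. For scalar problems, Bauschke, Bolte and Teboulle [6] and Lu, Freund and Nesterov [7] replaced the Euclidean assumptions by a comparison with the Bregman distance $D_\omega$ of a kernel $\omega$. Put

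$$\mathcal D(x)=\inf_{z\in X^*}D_\omega(z,x).$$

If $m=1$ and $F$ is $L$-smooth and $\mu$-strongly convex relative to $\omega$, the Bregman gradient method satisfies

$$\mathcal D(x^k)\le(1-1/\kappa)^k\,\mathcal D(x^0),\qquad\kappa=L/\mu.\tag{1}$$

No constant of the kernel appears in (1).

Chen, Tang and Yang [1] carried this theory over to (VOP). Their Theorem 4 gives $D_\omega(x^*,x^k)\le(1-\delta/\kappa)^kD_\omega(x^*,x^0)$, where $\delta$ is a constant of the cone and $x^*$ is the limit of the iterates. For $m=1$ this is (1). For $m\ge2$ the solution set is usually a continuum, and $x^*$ is chosen by the method. The estimate therefore does not show that a start near $X^*$ leads to fast convergence.

Known lower bounds do not address this point. For scalar, convex, relatively smooth problems, Dragomir, Taylor, d'Aspremont and Bolte [8] proved an $\Omega(1/k)$ bound for span methods that access the kernel through oracles. Aguirre and Ostrovskii [9] proved such a bound for the entropy kernel and all deterministic first-order methods. Sampaio [10] obtained Euclidean multiobjective lower bounds by lifting scalar instances, which reproduces the scalar complexity. The symmetry coefficient $\alpha(\omega)$ of [6], and a restricted variant of it, appear in step sizes and upper bounds [1, 6, 11].

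Can the limit point in the theorem of [1] be replaced by the nearest solution, for that method or for any other? We show that it cannot, and we determine what the replacement costs.

- For every cone with $m\ge2$, every $\kappa\ge4000$ and every $N$, we construct a kernel and a family of problems on which no method can guarantee to bring $\mathcal D$ below $\mathcal D(x^0)/2$ with $N$ points. The merit function of [1] can be kept above any prescribed multiple of $L\mathcal D(x^0)$ (Theorem 2). The method may be randomized, know the kernel, and use derivatives of all orders.
- If $\alpha(\omega)>0$, the method of [1] satisfies $\mathcal D(x^k)\le6\kappa\,\alpha(\omega)^{-2}(1-\delta/\kappa)^k\mathcal D(x^0)$ (Theorem 1). A planar example shows that this method needs a kernel-dependent factor for every $\kappa$.
- For $m\ge2$, $\kappa\ge4000$, $\varepsilon\le1/3$ and $\alpha\le(\delta^{-1}\kappa\log\frac1\varepsilon)^{-200}$, the dimension-free complexity over kernels with $\alpha(\omega)\ge\alpha$ is of order $\kappa\log\frac1{\alpha\varepsilon}$, up to the factor $1/\delta$ (Theorem 3).

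In this range, a second objective adds a term of order $\kappa\log\frac1\alpha$ to the complexity. By (1), this term cannot come from lifting a scalar lower bound.

The construction uses several known devices. Chains that reveal one direction per query are due to Nemirovski and Yudin [12] and Nesterov [13]. Hiding a chain at random behind flat regions follows Woodworth and Srebro [14]. The wall that makes distant queries useless is modelled on Bubeck et al. [15], and Huber terms in the kernel appear in [8]. The additional ingredients are a single kernel that dominates all the hidden chains at a constant cost per link, and a mechanism that hides which scalarization has a nearby minimizer.

Section 2 fixes the problem class and the oracle model. Section 3 builds the hard instances. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

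- $[d]=\{1,\dots,d\}$, and $\mathbf 1_i$ is the $i$th coordinate vector of $\mathbb R^d$.
- $\|\cdot\|$ is the Euclidean norm. Between symmetric matrices, $\preceq$ is the semidefinite order.
- $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$, and $g^*$ is the conjugate of $g$.
- $C^*$ is the dual cone of $C$, and $G=\operatorname{conv}\{c\in C^*:\|c\|=1\}$.
- $e\in\operatorname{int}C$ is fixed with $\max_{c\in G}\langle c,e\rangle=1$, and $\delta=\min_{c\in G}\langle c,e\rangle>0$.

### 2.2 Relative smoothness and relative strong convexity

A *kernel* is a differentiable, strictly convex, supercoercive function $\omega:\mathbb R^n\to\mathbb R$. Its *symmetry coefficient* is

$$\alpha(\omega)=\inf_{x\ne y}\frac{D_\omega(x,y)}{D_\omega(y,x)}\in[0,1].$$

**Remark 1.** If $aI\preceq\nabla^2g\preceq bI$ with $a>0$, then $D_g(x,y)\ge(a/b)D_g(y,x)$ for all $x,y$. An inequality of this form is preserved by positive combinations and by composition with linear maps.

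**Definition 1** [1]. For $L\ge\mu>0$, the class $\mathcal F(\omega,L,\mu)$ consists of the differentiable maps $F$ such that

$$\mu D_\omega(y,x)\,e\preceq_CF(y)-F(x)-JF(x)(y-x)\preceq_CLD_\omega(y,x)\,e\qquad\text{for all }x,y.$$

Equivalently, each scalarization $f_c=\langle c,F\rangle/\langle c,e\rangle$, $c\in G$, satisfies $\mu D_\omega\le D_{f_c}\le LD_\omega$. In particular, $f_c$ is coercive and has a unique minimizer $z_c$.

### 2.3 Vector optimization and local methods

A point $z$ is *weakly efficient* if no $y$ satisfies $F(y)\prec_CF(z)$. Besides $\mathcal D$, we use the merit function [1, 5]

$$u_0(x)=\sup_y\min_{c\in G}\langle c,F(x)-F(y)\rangle.$$

It is nonnegative and vanishes exactly on $X^*$.

**Lemma 1.** *If $F\in\mathcal F(\omega,L,\mu)$, then*

$$u_0(x)=\min_{c\in G}\,\langle c,e\rangle\big(f_c(x)-f_c(z_c)\big),\qquad X^*=\{z_c:c\in G\}.$$

*Proof.* The function $\langle c,F(x)-F(y)\rangle$ is continuous, linear in $c$ and concave in $y$, and $G$ is compact and convex. Sion's minimax theorem [16] gives the first formula. The second describes the zeros of the first. ∎

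**Definition 2.** A *local method* is given $n,C,e,\omega,L,\mu$, a point $x^0$ and a random seed. It produces points $x^{(1)},x^{(2)},\dots\in\mathbb R^n$, measurably in the seed. After producing $x^{(k)}$, it receives an answer that is the same for any two objectives that agree on a neighbourhood of $x^{(k)}$. Any output counts as one of its points.

The answer may thus contain the value and all derivatives of $F$ at the point. Computations involving only $\omega$ are free.

## 3 Hard Instances for VOPs

Throughout this section, $m\ge2$, $\kappa=L/\mu\ge4000$, $N\ge1$ is an integer, and $r\ge10^7N^4$. Set

$$\eta=4/\kappa\le10^{-3},\qquad d=\lceil128r^2N^2\rceil,\qquad A=2000N^2.$$

The scalarizations of our objective will be indexed by $\lambda\in[-1,1]$. One hidden value $\lambda_*$ has a minimizer close to the origin. For other values, one of two long and almost flat valleys is tilted, which moves the minimizer away. The tilt can be seen only at the end of a chain of $N$ links. A planar component prevents any single point from being nearly optimal for many values of $\lambda$.

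### 3.1 One link

Fix the following convex $C^\infty$ functions on $\mathbb R$.

- The function $\rho$ vanishes on $(-\infty,-1]$. Its second derivative is even, is supported in $[-1,1]$, takes values in $[0,1]$ and has integral $1$. Hence $\rho(t)=t$ for $t\ge1$, $\rho(t)\ge\max\{t,0\}$, $0\le\rho'\le1$ and $\rho'(0)=\frac12$.
- The function $h(t)=\rho(t-2)+\rho(-t-2)$ vanishes on $[-1,1]$ and has $|h'|\le1$. Also $h(t)\ge|t|-2$, with equality for $|t|\ge3$.
- The function $H$ is even, with $H(0)=0$ and $0\le H''\le1$. Moreover $H''=1$ on $[-3,3]$ and $H''=0$ outside $[-4,4]$. Hence $h''\le H''$ and $\nu:=H'(4)\in[3,4]$.
- The function $P$ vanishes on $(-\infty,2]$ and has $P''(t)=H''(t-6)$. Hence $0\le P'\le8$, $P''=1$ on $[3,9]$ and $P'(8)=\nu+2$.

For $v=(y,y')\in\mathbb R^d\times\mathbb R^d$ and $\sigma\in[d]$, define

$$S(v)=\sum_{l=1}^{2d}h(v_l),\qquad\varphi_\sigma(v)=y_\sigma+h(y_\sigma)-S(v),\qquad Q(v)=\int_{-\infty}^{\|v\|-r}\rho(t)\,dt,$$

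$$K_0(v)=20\sum_{l=1}^{2d}H(v_l)+2\sum_{\sigma=1}^dP(\varphi_\sigma(v)),\qquad K(v)=K_0(v)+100d^2r^2Q(v)+\frac{\|v\|^2}{2r}.$$

The function $K$ is the kernel of one link. Write $M=M(v)=\operatorname{diag}(H''(v_l))_{l\le 2d}$.

**Lemma 2.** *We have $K(0)=0$, $\nabla K(0)=0$ and $r^{-1}I\preceq\nabla^2K\preceq200d^2r^2I$. For every $\sigma\in[d]$,*

$$\nabla^2K\succeq\nabla^2K_0\succeq4M+2P''(\varphi_\sigma)\nabla\varphi_\sigma\nabla\varphi_\sigma^T.\tag{2}$$

*If $\|v\|\ge2r$, then $\nabla^2K\succeq\nabla^2K_0+50d^2r^2I$.*

*Proof.* For $i\ne\sigma$ we have $\varphi_\sigma\le y_\sigma-h(y_i)\le y_\sigma-y_i+2$. So $\varphi_\sigma>2$ forces $y_\sigma$ to be the unique largest entry of $y$. At any point, therefore, at most one term $P(\varphi_\sigma)$ has nonzero derivatives.

Since $-M\preceq\nabla^2\varphi_\sigma\preceq0$ and $2P'\le16$, the second inequality in (2) follows. Since $\|\nabla\varphi_\sigma\|^2\le2d$, we also get $\nabla^2K_0\preceq(20+4d)I$.

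The function $Q$ vanishes for $\|v\|\le r-1$. Elsewhere its Hessian has eigenvalues $\rho'(\|v\|-r)$ and $\rho(\|v\|-r)/\|v\|$. These lie in $[0,1]$, and they are at least $\frac12$ when $\|v\|\ge2r$. The remaining claims follow. ∎

The objective of a link depends on two hidden indices $\sigma,\tau\in[d]$. Define

$$B=S-h(y_\sigma)-h(y'_\tau)+2\rho(-y'_\tau-2),\qquad\psi=y_\sigma-y'_\tau-6-B,$$

$$R_{\sigma\tau}=B+\rho(\psi),\qquad h_\tau(v)=h(y'_\tau).$$

Thus $R_{\sigma\tau}$ is a smoothed maximum of $B\ge0$ and $y_\sigma-y'_\tau-6$. For a function $g$ of $v$, put

$$\bar g=g+\rho(W-g),\qquad W(v)=d(\|v\|^2-5r^2).$$

**Lemma 3.** *Let $g$ be one of $0$, $S$, $h_\tau$, $R_{\sigma\tau}$. Then*

(i) *$\bar g=g$ for $\|v\|\le2r$, and $\bar g=W$ for $\|v\|\ge3r$;*

(ii) *$0\preceq\nabla^2\bar g\preceq\nabla^2K$.*

*Proof.* We first show that

$$g\ge0,\qquad g(0)=0,\qquad\|\nabla g\|\le3\sqrt d,\qquad0\preceq\nabla^2g\preceq\nabla^2K_0.\tag{3}$$

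For $0$, $S$ and $h_\tau$ this is immediate from (2). For $R=R_{\sigma\tau}$, the first two properties are clear, and

$$\nabla R=(1-\rho'(\psi))\nabla B+\rho'(\psi)(\mathbf 1_\sigma,-\mathbf 1_\tau),$$

$$\nabla^2R=(1-\rho'(\psi))\nabla^2B+\rho''(\psi)\nabla\psi\nabla\psi^T.$$

The partial derivatives of $B$ lie in $[-2,2]$, which gives the gradient bound. Also $0\preceq\nabla^2B\preceq2M$.

To bound the rank-one term, write

$$\psi=\varphi_\sigma-6+\chi(y'_\tau),\qquad\chi(t)=\rho(t-2)-\rho(-t-2)-t.$$

Here $-1\le\chi'\le0$, $\chi'=0$ outside $[-3,3]$ and $\chi(\pm3)=\mp2$. Hence $|\chi|\le2$ and $(\chi')^2\le H''$. If $\rho''(\psi)\ne0$, then $|\psi|\le1$, so $\varphi_\sigma\in[3,9]$ and $P''(\varphi_\sigma)=1$. Using $(a+b)(a+b)^T\preceq2aa^T+2bb^T$, we obtain

$$\rho''(\psi)\nabla\psi\nabla\psi^T\preceq2P''(\varphi_\sigma)\nabla\varphi_\sigma\nabla\varphi_\sigma^T+2M.$$

Together with (2), this proves (3).

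(i) If $\|v\|\le2r$, then $W-g\le-dr^2<-1$. If $\|v\|\ge3r$, then $W-g\ge\frac49d\|v\|^2-3\sqrt d\,\|v\|>1$.

(ii) With $\rho'$ and $\rho''$ evaluated at $W-g$,

$$\nabla^2\bar g=(1-\rho')\nabla^2g+2d\rho'I+\rho''\,\nabla(W-g)\nabla(W-g)^T\succeq0.$$

The last two terms vanish for $\|v\|\le2r$. The last one also vanishes for $\|v\|\ge3r$, while $\|\nabla(W-g)\|\le7dr$ for $\|v\|\le3r$. Their sum is therefore at most $50d^2r^2I$, and Lemma 2 applies. ∎

**Definition 3.** A vector $y\in\mathbb R^d$ *misses* the index $\sigma$ if $|y_\sigma|<1$ or $\|y\|>4r$.

Every vector misses all but at most $16r^2$ indices.

**Lemma 4.** *Let $v=(y,y')$.*

(i) *If $y'$ misses $\tau$, then $\bar h_\tau=\rho(W)$ near $v$. If in addition $y$ misses $\sigma$, then $\bar R_{\sigma\tau}=\bar S$ near $v$.*

(ii) *If $v=((t+6)\mathbf 1_\sigma,\,t\mathbf 1_\tau)$ with $4\le t\le r/2-6$, then $K(v)\le200(t+6)$ and*

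$$\nabla\bar R_{\sigma\tau}(v)=\tfrac12(\mathbf 1_\sigma,-\mathbf 1_\tau),\qquad\nabla\bar h_\tau(v)=(0,\mathbf 1_\tau),$$

$$\nabla K(v)=\Big(\big(22\nu+4+\tfrac{t+6}r\big)\mathbf 1_\sigma,\ \big(18\nu-4+\tfrac tr\big)\mathbf 1_\tau\Big).$$

*Proof.* (i) If $\|v\|>3r$, all four functions equal $W$ near $v$. Otherwise $|y'_\tau|<1$, so $h_\tau=0$ near $v$. If also $|y_\sigma|<1$, then $B=S$ and $\psi<-4$ near $v$, so $R_{\sigma\tau}=S$ there.

(ii) Since $\|v\|<r-1$, neither $Q$ nor $W$ contributes. At $v$ we have

$$B=0,\qquad\nabla B=0,\qquad\psi=0,\qquad\varphi_\sigma=8,\qquad\nabla\varphi_\sigma=(\mathbf 1_\sigma,-\mathbf 1_\tau).$$

This gives the three gradients. Finally, $H(t)\le4|t|$ and $P(8)\le36$ give $K(v)\le80(2t+6)+72+(t+6)^2/r\le200(t+6)$. ∎

### 3.2 A chain with a hidden tilt

For $j=0,\dots,N$, set $t_j=4+6(N-j)$, so that $t_j\le10N\le r/4$, and

$$a_j=\tfrac12+\eta\big(22\nu+4+t_j/r\big),\qquad b_j=\tfrac12-\eta\big(18\nu-4+t_j/r\big).$$

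Define weights by $w_1=1$ and $w_{j+1}=w_jb_j/a_j$. Since $\eta\le10^{-3}$,

$$1\ge\frac{b_j}{a_j}\ge\frac{1-138\eta}{1+186\eta}\ge1-324\eta\ge\exp(-400\eta).$$

Hence $0<w_j\le1$ and

$$w:=w_N\ge\exp(-1600N/\kappa).\tag{4}$$

Let $\sigma_0=1$ and $\sigma_1,\dots,\sigma_N\in[d]$. For $\xi=(\xi_0,\dots,\xi_N)\in(\mathbb R^d)^{N+1}$, write $v_j=(\xi_{j-1},\xi_j)$ and define

$$\omega_1(\xi)=\sum_{j=1}^Nw_jK(v_j),\qquad\pi(\xi)=\bar h_{\sigma_N}(v_N)-\rho(W(v_N)),$$

$$\Phi_\beta(\xi)=\eta\,\omega_1(\xi)+\sum_{j=1}^Nw_j\bar R_{\sigma_{j-1}\sigma_j}(v_j)+wb_N\bar h_{\sigma_N}(v_N)-a_0\xi_{0,1}-\beta\pi(\xi).$$

The kernel $\omega_1$ does not depend on the indices $\sigma_j$. By Lemma 3(ii), applied to $g=h_{\sigma_N}$ and $g=0$, we have $\pm w\nabla^2\pi\preceq\nabla^2\omega_1$. The same lemma then gives

$$\tfrac\eta2\nabla^2\omega_1\preceq\nabla^2\Phi_\beta\preceq2\nabla^2\omega_1\qquad\text{for }|\beta|\le\eta w/2.\tag{5}$$

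For such $\beta$, let $\zeta^\beta$ be the minimizer of $\Phi_\beta$.

**Proposition 1.**

(i) *We have $\zeta^0=(t_j\mathbf 1_{\sigma_j})_{j=0}^N$ and $D_{\omega_1}(\zeta^0,0)\le A$.*

(ii) *Let $0<\beta\le\eta w/2$, and let $\xi_N$ miss $\sigma_N$. Then*

$$\Phi_\beta(\xi)-\min\Phi_\beta\ge\frac{\beta^2r}{4\eta N},\qquad D_{\omega_1}(\zeta^\beta,\xi)\ge\frac{w\beta r}{2\eta N}.$$

*Proof.* (i) For $0\le t\le r/4$, let $\zeta(t)=((t_j+t)\mathbf 1_{\sigma_j})_j$. By Lemma 4(ii), the gradient of $w_j(\bar R_{\sigma_{j-1}\sigma_j}+\eta K)$ at the $j$th link of $\zeta(t)$ is

$$w_j\Big((a_{j-1}+\eta t/r)\mathbf 1_{\sigma_{j-1}},\ (-b_j+\eta t/r)\mathbf 1_{\sigma_j}\Big).\tag{6}$$

So block $j$ of $\nabla\Phi_0(\zeta(0))$ is a multiple of $\mathbf 1_{\sigma_j}$. The multiple is $w_1a_0-a_0$ for $j=0$, it is $w_{j+1}a_j-w_jb_j$ for $0<j<N$, and it is $wb_N-wb_N$ for $j=N$. All of these vanish, so $\zeta^0=\zeta(0)$. By Lemmas 2 and 4(ii),

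$$D_{\omega_1}(\zeta^0,0)=\omega_1(\zeta^0)\le N\cdot200\cdot10N=A.$$

(ii) By (6), $\frac{d}{dt}\Phi_0(\zeta(t))=(2\eta t/r)\sum_jw_j\le2\eta Nt/r$. Also $\pi(\zeta(t))=2+t$. Take $t=\beta r/(2\eta N)\le r/4$. Then

$$\min\Phi_\beta\le\min\Phi_0+\eta Nt^2/r-\beta(2+t)=\min\Phi_0-\beta(2+t/2).\tag{7}$$

Lemma 4(i) gives $\pi(\xi)=0$, so $\Phi_\beta(\xi)\ge\min\Phi_0$. This proves the first inequality.

Since $\min\Phi_\beta\ge\min\Phi_0-\beta\pi(\zeta^\beta)$, inequality (7) also gives $\pi(\zeta^\beta)\ge2+t/2$. By Lemma 3(i), this forces $\|\zeta^\beta_N\|<3r$. Let $u$ be entry $\sigma_N$ of $\zeta^\beta_N$. As $\rho$ is nondecreasing, $\pi(\zeta^\beta)\le h(u)$, and so $|u|\ge4+t/2$.

It remains to show that the Bregman distance $D_K$ between the last links of $\zeta^\beta$ and $\xi$ is at least $t$. If $\|\xi_N\|>4r$, these links are at least $r$ apart, and Lemma 2 gives $D_K\ge r/2\ge t$. Otherwise $|\xi_{N,\sigma_N}|<1$, and $\nabla^2K\succeq M$ gives

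$$D_K\ge D_H(u,\xi_{N,\sigma_N})\ge\int_1^3(|u|-s)\,ds=2|u|-4\ge t.\qquad∎$$

### 3.3 A planar component

For $p\in\mathbb R^2$, let $\tilde p=(1,rp)\in\mathbb R^3$ and $\hat p=\tilde p/\|\tilde p\|$. Define

$$\Gamma(p)=\tfrac12\|p\|^2+\|\tilde p\|-1,\qquad\omega_2=\Gamma^*.$$

Since $I\preceq\nabla^2\Gamma\preceq(1+r^2)I$, the function $\omega_2$ is $C^\infty$ and $(1+r^2)^{-1}I\preceq\nabla^2\omega_2\preceq I$. Both $\omega_2$ and its gradient vanish at $0$.

For $\lambda\in[-1,1]$, put $p_\lambda=(6,\lambda)$. The minimizer of $\omega_2-\langle p_\lambda,\cdot\rangle$ is

$$s_\lambda=\nabla\Gamma(p_\lambda)=\big(1+r^2/\|\tilde p_\lambda\|\big)p_\lambda.$$

**Proposition 2.** *We have $18\le D_{\omega_2}(s_\lambda,0)=\omega_2(s_\lambda)\le20$. For each $s\in\mathbb R^2$ there is a number $\Lambda(s)$ such that, for all $\lambda\in[-1,1]$,*

$$D_{\omega_2}(s,s_\lambda)\ge\frac{r(\lambda-\Lambda(s))^2}{400},\qquad D_{\omega_2}(s_\lambda,s)\ge\min\Big\{\frac{25}2,\ \frac{r(\lambda-\Lambda(s))^2}{400}\Big\}.$$

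*Proof.* Direct computation gives

$$D_\Gamma(p,p')=\tfrac12\|p-p'\|^2+\tfrac12\|\tilde p\|\,\|\hat p-\hat p'\|^2.\tag{8}$$

Let $p=\nabla\omega_2(s)$. By conjugacy, $D_{\omega_2}(s,s_\lambda)=D_\Gamma(p_\lambda,p)$ and $D_{\omega_2}(s_\lambda,s)=D_\Gamma(p,p_\lambda)$. For $s=0$, the latter equals $\frac12\|p_\lambda\|^2+1-1/\|\tilde p_\lambda\|$, which lies in $[18,20]$.

The third coordinate of $\hat p_\lambda$ is $\lambda/\sqrt{36+r^{-2}+\lambda^2}$. Its derivative on $[-1,1]$ is at least $36/38^{3/2}>1/7$. Let $\Lambda=\Lambda(s)$ minimize $\|\hat p_\lambda-\hat p\|$ over $\lambda\in[-1,1]$. Then

$$\|\hat p_\lambda-\hat p\|\ge\tfrac12\|\hat p_\lambda-\hat p_\Lambda\|\ge|\lambda-\Lambda|/14.$$

The first bound follows from (8) and $\|\tilde p_\lambda\|\ge r$. If $\|p\|\ge1$, then $\|\tilde p\|\ge r$, and the second bound follows in the same way. If $\|p\|<1$, then $\frac12\|p-p_\lambda\|^2\ge25/2$. ∎

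### 3.4 The vector objective

Let $x=(\xi,\xi',s)\in\mathbb R^n$, where $n=2(N+1)d+2$, and set

$$\omega(x)=\omega_1(\xi)+\omega_1(\xi')+A\,\omega_2(s).$$

An instance is specified by $\sigma_1,\dots,\sigma_N\in[d]$ and $\lambda_*\in\{i/(4N):i\in[4N]\}$. For $\lambda\in[-1,1]$, put $\beta_\lambda=\eta w(\lambda-\lambda_*)/4$ and

$$f^\lambda(x)=\frac L2\Big[\Phi_{\beta_\lambda}(\xi)+\Phi_{-\beta_\lambda}(\xi')+A\big(\omega_2(s)-\langle p_\lambda,s\rangle\big)\Big].$$

This function is affine in $\lambda$. Since $|\beta_\lambda|\le\eta w/2$, its minimizer is $z^\lambda=(\zeta^{\beta_\lambda},\zeta^{-\beta_\lambda},s_\lambda)$.

Choose $e'\in\mathbb R^m$ not parallel to $e$. Since $C^*$ has interior points, the ratio $\langle c,e'\rangle/\langle c,e\rangle$ ranges over a nondegenerate compact interval as $c$ runs through $G$. After scaling $e'$ and adding a multiple of $e$, this interval is $[-1,1]$. Define

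$$F=f^0\,e+(f^1-f^0)\,e'.$$

The scalarizations $f_c$ of $F$ are then exactly the functions $f^\lambda$, $\lambda\in[-1,1]$.

Call $x=(\xi,\xi',s)$ *uninformed* if $\xi_N$ and $\xi'_N$ both miss $\sigma_N$ and $|\Lambda(s)-\lambda_*|\ge1/(8N)$.

**Proposition 3.** *Let $\Delta=w^2r/(4096\,\kappa N^3)$.*

(i) *We have $\alpha(\omega)\ge r^{-8}$ and $F\in\mathcal F(\omega,L,\mu)$.*

(ii) *We have $18A\le\mathcal D(0)\le D_\omega(z^{\lambda_*},0)\le25A$ and $F(z^{\lambda_*})\prec_CF(0)$.*

(iii) *Every uninformed point satisfies $u_0(x)\ge\delta L\Delta/2$ and $\mathcal D(x)\ge\min\{25A/2,\ \Delta\}$.*

*Proof.* (i) Since $d\le129r^2N^2$, we have

$$1+r^2\le200d^2r^3\le10^7N^4r^7\le r^8.$$

Remark 1, applied to $K$ and $\omega_2$, gives $\alpha(\omega)\ge r^{-8}$. By (5) and $L\eta/4=\mu$, we have $\mu\nabla^2\omega\preceq\nabla^2f^\lambda\preceq L\nabla^2\omega$.

(ii) By Lemma 1, $X^*=\{z^\lambda:\lambda\in[-1,1]\}$. The distance bounds follow from Propositions 1(i) and 2. At both $0$ and $z^{\lambda_*}=(\zeta^0,\zeta^0,s_{\lambda_*})$, the two terms containing $\pi$ cancel. Since $\Phi_0(\zeta^0)\le\Phi_0(0)$ and $\langle p_\lambda,s_{\lambda_*}\rangle\ge35$, we get

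$$f^\lambda(z^{\lambda_*})-f^\lambda(0)\le\tfrac L2A(20-35)<0\qquad\text{for all }\lambda\in[-1,1].$$

(iii) Put $\gamma=1/(16N)$, so that $\Delta=\eta w^2\gamma^2r/(64N)$. Fix $\lambda\in[-1,1]$. Each of $f^\lambda(x)-\min f^\lambda$ and $D_\omega(z^\lambda,x)$ is a sum of three nonnegative terms, one for each component of $x$.

If $|\lambda-\lambda_*|\ge\gamma$, then one of $\pm\beta_\lambda$ is at least $\eta w\gamma/4$. Proposition 1(ii), applied to the corresponding chain, gives

$$f^\lambda(x)-\min f^\lambda\ge\frac{L\Delta}2,\qquad D_\omega(z^\lambda,x)\ge\frac{w^2\gamma r}{8N}\ge\Delta.$$

Otherwise $|\lambda-\Lambda(s)|\ge\gamma$. Since $Ar\gamma^2/400\ge\Delta$, Proposition 2 gives

$$f^\lambda(x)-\min f^\lambda\ge\frac{L\Delta}2,\qquad D_\omega(z^\lambda,x)\ge\min\{25A/2,\ \Delta\}.$$

Lemma 1 completes the proof. ∎

## 4 Oracle Complexity of VOPs

We first recall the method of [1], with parameter $\ell=L$.

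**Algorithm 1** (interior Bregman gradient method). Given $x^0$, compute for $k=0,1,\dots$

$$x^{k+1}=\arg\min_y\Big\{\max_{c\in G}\langle c,JF(x^k)(y-x^k)\rangle+LD_\omega(y,x^k)\Big\}.$$

Put $q=1-\delta/\kappa$.

**Lemma 5** [1, Lemmas 6 and 8]. *Let $F\in\mathcal F(\omega,L,\mu)$. Then $F(x^{k+1})\preceq_CF(x^k)$, and there is $c^k\in G$ such that*

$$\langle c^k,F(x^{k+1})-F(y)\rangle\le L\big(qD_\omega(y,x^k)-D_\omega(y,x^{k+1})\big)\qquad\text{for all }y.$$

### 4.1 Upper bound

**Theorem 1.** *Let $F\in\mathcal F(\omega,L,\mu)$ and $\alpha(\omega)\ge\alpha>0$. For $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\mathcal D(x^k)\le\frac{6\kappa}{\alpha^2}\,q^k\,\mathcal D(x^0),\qquad u_0(x^k)\le\frac{6\kappa}{\alpha^2}\,q^k\,L\mathcal D(x^0).$$

*Proof.* Let $Y_k=\{y:F(y)\preceq_CF(x^k)\}$, and take $y\in Y_k$. For this $y$, the left side in Lemma 5 is nonnegative at steps $0,\dots,k-1$. Therefore

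$$D_\omega(y,x^k)\le q^kD_\omega(y,x^0),\qquad\min_{c\in G}\langle c,F(x^k)-F(y)\rangle\le Lq^kD_\omega(y,x^0).\tag{9}$$

Let $z=z_c$ be any point of $X^*$, and let $\bar y=(x^0+y)/2$. Since $f_c(y)\le f_c(x^0)$ and $\nabla f_c(z)=0$,

$$\begin{aligned}\mu\big(D_\omega(x^0,\bar y)+D_\omega(y,\bar y)\big)&\le f_c(x^0)+f_c(y)-2f_c(\bar y)\\&\le2\big(f_c(x^0)-f_c(z)\big)\le2LD_\omega(x^0,z)\le\frac{2L}\alpha D_\omega(z,x^0).\end{aligned}$$

Because $y-\bar y=\bar y-x^0$, expanding the definitions gives

$$D_\omega(y,x^0)=D_\omega(y,\bar y)+D_\omega(x^0,\bar y)+2D_\omega(\bar y,x^0)\le\frac3\alpha\big(D_\omega(x^0,\bar y)+D_\omega(y,\bar y)\big).$$

Taking the infimum over $z$ yields $D_\omega(y,x^0)\le6\kappa\alpha^{-2}\mathcal D(x^0)$.

The set $Y_k$ is nonempty and compact, and a minimizer of any $f_c$ over $Y_k$ is weakly efficient. Using this point in (9) proves the first bound. Points outside $Y_k$ contribute negative values to the supremum defining $u_0(x^k)$, so (9) also proves the second. ∎

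The next example shows that Algorithm 1 needs a kernel-dependent factor already in the plane.

**Example 1.** Let $C=\mathbb R^2_+$, $\delta=1/\sqrt2$ and $e=(\delta,\delta)$. Take any $L\ge\mu>0$ and $\theta\in(0,1)$. Let $\omega(x)=g(x_1)+x_2^2/2$, where

$$g'(t)=t\ \text{ for }t\ge\theta,\qquad g'(t)=\theta+\theta^2(t-\theta)\ \text{ for }t\le\theta.$$

Then $\alpha(\omega)\ge\theta^2$. With $a=(\theta,-1)$, set

$$F=\delta\mu\,\big(\omega-\langle a,\cdot\rangle,\ \omega\big)\in\mathcal F(\omega,L,\mu),\qquad x^0=(1,\theta).$$

We claim that $x^k=q^kx^0$ as long as $q^k\ge\theta$. Suppose that $x^k=q^kx^0$ and $q^{k+1}\ge\theta$. Choosing $c=(0,1)$ bounds the subproblem objective from below by a function that is minimized at $y=qx^k$. At this $y$, the two entries of $JF(x^k)(y-x^k)$ are equal and negative, because $a\perp x^0$. Since $c_1+c_2\ge1$ on $G$, the lower bound is attained. Hence $x^{k+1}=qx^k$.

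The weakly efficient points are $z^\lambda=(\theta-(1-\lambda)/\theta,\,-\lambda)$, $\lambda\in[0,1]$. The point $z^1$ is close to $x^0$ in both orders:

$$D_\omega(z^1,x^0)=D_\omega(x^0,z^1)=1+\theta^2\le2.$$

For $q^k\ge\theta$, both $D_\omega(z^\lambda,x^k)$ and $D_\omega(x^k,z^\lambda)$ are at least $\frac12(1-\lambda)^2+\frac12\lambda^2\ge\frac14$. By Lemma 1,

$$\mathcal D(x^k)\ge\tfrac18\mathcal D(x^0)\quad\text{and}\quad u_0(x^k)\ge\tfrac18u_0(x^0)\qquad\text{for }k\le\frac{\log(1/\theta)}{\log(1/q)}.$$

### 4.2 Lower bound

Example 1 is easy for a method that minimizes only the first objective. The instances of Section 3 are hard for every local method.

**Theorem 2.** *Let $m\ge2$, $\kappa=L/\mu\ge4000$, $N\ge1$ and $0<\alpha\le(10^7N^4)^{-8}$. Put*

$$E=\frac{\alpha^{-1/8}\exp(-3200N/\kappa)}{10^9\,\kappa N^5}.$$

*There are a dimension $n$, a $C^\infty$ kernel $\omega$ with $\alpha(\omega)\ge\alpha$, and a finite family of $C^\infty$ maps in $\mathcal F(\omega,L,\mu)$ with the following property. For every local method given $x^0=0$, some $F$ in the family has $\mathcal D(x^0)>0$ and satisfies, with probability at least $1/2$,*

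$$\mathcal D(x^{(k)})\ge\min\{\tfrac12,E\}\,\mathcal D(x^0)\quad\text{and}\quad u_0(x^{(k)})\ge\delta E\,L\mathcal D(x^0)\qquad\text{for all }k\in[N].$$

*Proof.* Use the family of Section 3 with $r=\alpha^{-1/8}$. By (4) and $25A=50000N^2$, we have $\Delta/2\ge25AE$. By Proposition 3, it suffices to show that the first $N$ points are all uninformed with probability at least $1/2$.

Fix the seed, and draw $\sigma_1,\dots,\sigma_N,\lambda_*$ independently and uniformly. For $k\in[N]$, obtain $F^{[k]}$ from $F$ by making two replacements in both chains:

- replace $\bar R_{\sigma_{j-1}\sigma_j}$ by $\bar S$ for all $j>k$;
- replace $\bar h_{\sigma_N}$ by $\rho(W)$, and hence $\pi$ by $0$.

The map $F^{[k]}$ depends only on $\sigma_1,\dots,\sigma_k$.

Consider the auxiliary run in which the $k$th point $\tilde x^{(k)}=(\tilde\xi^{(k)},\tilde\xi'^{(k)},\tilde s^{(k)})$ is answered according to $F^{[k]}$. If these answers become inconsistent with every admissible objective, let the method continue with the point $0$. Then $\tilde x^{(k)}$ is a function of $\sigma_1,\dots,\sigma_{k-1}$, so it is independent of $\sigma_k,\dots,\sigma_N$ and $\lambda_*$. Consider two bad events.

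(a) For some $1\le k\le j\le N$, one of the blocks $\tilde\xi^{(k)}_j$, $\tilde\xi'^{(k)}_j$ does not miss $\sigma_j$. This has probability at most $2N^2\cdot16r^2/d\le1/4$.

(b) For some $k\in[N]$, we have $|\Lambda(\tilde s^{(k)})-\lambda_*|<1/(8N)$. For each $k$, at most one of the $4N$ values of $\lambda_*$ qualifies. So this has probability at most $1/4$.

Suppose that neither event occurs. By Lemma 4(i), $F=F^{[k]}$ near $\tilde x^{(k)}$ for every $k\in[N]$. By induction on $k$, the actual run on $F$ coincides with the auxiliary run. All of its first $N$ points are therefore uninformed.

This happens with probability at least $1/2$ for every seed. Averaging over the seed gives one instance for which it happens with probability at least $1/2$. ∎

**Remark 2.** For fixed $\kappa$ and $N$, the quantity $E$ tends to infinity as $\alpha\to0$. So for $m\ge2$ and $\kappa\ge4000$, no local method can guarantee $u_0(x^{(N)})\le b\,L\mathcal D(x^0)$ with a finite $b$ that is independent of the kernel and the dimension.

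**Remark 3.** By Proposition 3(ii), Theorem 2 remains true if $\mathcal D(x^0)$ is measured only to solutions that strictly dominate $x^0$. Each kernel used is strongly convex with Lipschitz gradient, so Assumptions 1 and 2 of [1] hold. There is no conflict with [1, Theorem 4], because the limit of Algorithm 1 may be much farther from $x^0$ than the nearest solution.

### 4.3 Optimal complexity

Let $\mathcal N(\kappa,\alpha,\varepsilon)$ be the least $N$ for which some local method has the following guarantee. For every $n$, every kernel with $\alpha(\omega)\ge\alpha$, every $F\in\mathcal F(\omega,L,L/\kappa)$ and every $x^0$, with probability at least $2/3$, one of the first $N$ points satisfies $\mathcal D(x)\le\varepsilon\mathcal D(x^0)$.

**Theorem 3.** *Let $m\ge2$, $\kappa\ge4000$, $0<\varepsilon\le1/3$ and $0<\alpha\le(\delta^{-1}\kappa\log\frac1\varepsilon)^{-200}$. Then*

$$10^{-5}\,\kappa\log\frac1{\alpha\varepsilon}\ \le\ \mathcal N(\kappa,\alpha,\varepsilon)\ \le\ \frac3\delta\,\kappa\log\frac1{\alpha\varepsilon},$$

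*and Algorithm 1 achieves the upper bound. The same bounds hold for the target $u_0(x)\le\varepsilon L\mathcal D(x^0)$.*

*Proof.* Put $a=\log(1/\alpha)$ and $b=\log(1/\varepsilon)$. Then $b\ge1$ and $a\ge200\log(\kappa b/\delta)$.

By Theorem 1, Algorithm 1 meets both targets after $\lceil(\kappa/\delta)(\log(6\kappa)+2a+b)\rceil$ steps. Since $\log(6\kappa)\le a/2$, it uses at most $3(\kappa/\delta)(a+b)$ points, including $x^0$.

For the lower bound, let $N=\lfloor10^{-5}\kappa(a+b)\rfloor\ge1$. Since $a+b\le2ab$,

$$\frac{10^9\kappa N^5}\delta\le32\cdot10^{-16}\,a^5\Big(\frac{\kappa b}\delta\Big)^6\le32\cdot10^{-16}\,a^5\exp(0.03a)<\exp(0.06a)<\alpha^{-1/16}.$$

The third inequality uses $\exp(0.03a)\ge(0.03a)^5/120>10^{-10}a^5$. In particular $10^7N^4\le\alpha^{-1/8}$, so Theorem 2 applies. Moreover,

$$\exp(-3200N/\kappa)\ge(\alpha\varepsilon)^{0.032}\ge\alpha^{1/16}\varepsilon.$$

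The last two displays give $\delta E>\varepsilon$, and hence also $\min\{\frac12,E\}>\varepsilon$. So every local method has an instance on which, with probability at least $1/2$, none of its first $N$ points meets either target. Thus $\mathcal N\ge N+1$. ∎

**Remark 4.** For $m=1$, take $y$ in Lemma 5 to be the minimizer. Both targets are then met after $\lceil\kappa\log(1/\varepsilon)\rceil$ steps for every kernel, as in [7]. The term $\kappa\log(1/\alpha)$ in Theorem 3 therefore comes from having more than one objective.

## 5 Conclusions

The kernel-independent linear rate of [1] cannot be restated in terms of the distance from the starting point to the solution set. For Algorithm 1 this fails in the plane for every $\kappa$, and for $\kappa\ge4000$ it fails in high dimension for every local method. For sufficiently asymmetric kernels the optimal complexity has order $\kappa\log\frac1{\alpha\varepsilon}$, and Algorithm 1 attains it up to a factor that depends only on the cone.

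We have not optimized the constants or the powers of $\alpha$. The results do not determine the optimal complexity in fixed dimension, for $\kappa<4000$, or for symmetry coefficients above the threshold in Theorem 3.
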